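# ONE SQUARE AND ONE DIVERGENT SUM: SHORTER PROOFS OF THE PAIN-PPO GUARANTEES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An adaptive update need not have a long analysis. PAIN-PPO adds a memory-dependent correction to a policy-gradient step. It comes with two guarantees: a finite-time bound, which is its main theorem, and an example in which it reaches the optimal return while PPO does not. We give shorter, self-contained proofs of both at full strength. The finite-time bound follows by discarding one square from an identity and summing. This condenses the original proof without changing its ingredients, and we show that the constants cannot be lowered. The larger simplification is in the example. One combination of the two logits diverges for a two-sentence reason, and this removes the barrier estimate and the case analysis of the original proof. The argument also covers smaller correction caps.

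## 1 INTRODUCTION

A policy-gradient step can undo what earlier steps have learned. PAIN-PPO (Anonymous, 2026), which we call the *source*, counters this by storing verified corrections as one-sided constraints and adding a multiple of their gradient to the PPO gradient. Theorem 1 of the source bounds the average squared norm of the corrected direction. Its Proposition 2 shows that the correction can change the limiting policy.

Earlier work offers two kinds of tools for such statements (Appendix A). Analyses of inexact gradient descent sum a one-step descent inequality (Bertsekas & Tsitsiklis, 2000; Ajalloeian & Stich, 2020). Stochastic approximation separates a recursion into drift and martingale noise (Pemantle, 2007). The source uses the first for its theorem and the second for its example, and so do we.

The difficulty in the theorem is that three vectors differ: the direction taken, the gradient of the current objective, and the direction being measured. The source first bounds the second over the whole run and then transfers the bound to the third. We put all three in one identity and obtain the final inequality one step at a time (Theorem 1). **This gain is modest.** The original proof is already short, and ours keeps its three ingredients: smoothness, a Lipschitz estimate, and telescoping. All three can be asymptotically tight on the same run, so an argument that loses a constant factor cannot prove the theorem (Proposition 1).

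The difficulty in the example is that the two logits compete, and the drift of each can be arbitrarily small. Most of the source's proof appendix is spent here. Our observation is that the competition cancels in the combination $3x+2z$, whose accumulated drift is increasing and cannot stay bounded. Hence, late in the run, whenever one logit is low the other is so high that it hardly interferes (Proposition 2).

No lemma of the source is assumed. From probability we use only Doob's maximal inequality and the second Borel–Cantelli lemma.

## 2 Problem Setting

### 2.1 The Corrected Update

Let $f=-J$ be the negative expected return, with $f\ge f^\star>-\infty$, and let $L_{\mathrm P,t}\ge0$ be the memory loss at update $t$. Both are differentiable. Write $g_t=\nabla f(\theta_t)$ and $h_t=\nabla L_{\mathrm P,t}(\theta_t)$, and let $g_{\mathrm A,t}$ be the PPO estimate of $g_t$.

Fix $\alpha_{\mathrm P},\rho_{\mathrm P},\epsilon_{\rm num}>0$, and let the veto strengths $q_t\in[0,1]$ be arbitrary. Equation (4) of the source adds a capped correction and a veto term to $g_{\mathrm A,t}$. Both are multiples of $h_t$. For an input vector $v$, their coefficients sum to

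$$
b_t(v)=\min\Big\{\alpha_{\mathrm P},\frac{\rho_{\mathrm P}\|v\|}{\|h_t\|}\Big\}+q_t\frac{[-\langle v,h_t\rangle]_+}{\|h_t\|^2+\epsilon_{\rm num}}\ \ge0,\tag{1}
$$

with $b_t=0$ when $h_t=0$. Put $\beta_t=b_t(g_{\mathrm A,t})$. The update and the direction to be measured are

$$
\theta_{t+1}=\theta_t-\eta_t(g_{\mathrm A,t}+\beta_th_t),\qquad g_t^{\rm PAIN}=g_t+b_t(g_t)h_t.\tag{2}
$$

The *frozen objective* is $\Phi_t=f+\beta_tL_{\mathrm P,t}\ge f^\star$, in which $\beta_t$ is treated as a constant.

### 2.2 The Shared-Parameter Instance

An episode draws a context $s_1$ or $s_2$ with equal probability, takes an action $a\in\{0,1\}$, and pays $a+E$. The noise $E\sim\mathrm{Unif}[-\sigma,\sigma]$, with $\sigma>0$, is independent of the rest. For $\theta=(x,y)$, put $z=y-x$ and $\ell(v)=1/(1+e^{-v})$. Action 1 has probability $p_1=\ell(4x)$ at $s_1$ and $p_2=\ell(z)$ at $s_2$, so $J=(p_1+p_2)/2$.

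Training starts at $\theta_0=(-2,0)$ and uses $\eta_t=\eta_0/(t+1)$. With the exact baseline, the PPO ascent direction $u_t=-g_{\mathrm A,t}$ is the average, over $B$ fresh episodes, of

$$
\phi_i\,(a-p_i)(a-p_i+E),\qquad \phi_1=(4,0),\quad\phi_2=(-1,1),\tag{3}
$$

where $s_i$ is the episode's context. Each term has norm at most $G=4(1+\sigma)$.

For a fixed integer $U\ge1$, PAIN-PPO inspects the batches $t=0,U,2U,\dots$ after their updates. An inspected episode *supports* the correction exactly when it has context $s_1$, action $0$, and $E\le0$. Let $\tau$ be the first update after two such episodes have been seen in total. The memory loss is zero for $t<\tau$, and afterwards

$$
L_{\mathrm P,t}=c_t[-4x]_+^2,\qquad c_t\ge c_*>0.\tag{4}
$$

In the source, $c_t=w_t/(w_t+\epsilon_{\rm num})$, and re-verification keeps $w_t\ge P\gamma^U$ for positive constants $P$ and $\gamma$. We use only the resulting lower bound $c_*$. Plain PPO has zero memory loss throughout.

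## 3 Theoretical Analysis

Theorem 1 and Proposition 2 keep their numbers from the source. Proposition 1 is an addition and is not needed for either. All proofs are in Appendix B.

### 3.1 The Finite-Time Bound

Assume $\mathbb E\|g_{\mathrm A,t}-g_t\|^2\le v_t$, and define

$$
S_T=\sum_{t<T}\eta_t,\qquad \bar v_T=\frac1{S_T}\sum_{t<T}\eta_tv_t,
$$

$$
\Delta_0=\mathbb E\,\Phi_0(\theta_0)-f^\star<\infty,\qquad
\mathcal V_T=\mathbb E\sum_{t=1}^{T-1}\big[\Phi_t(\theta_t)-\Phi_{t-1}(\theta_t)\big]_+ .
$$

Since $f$ cancels in each bracket, $\mathcal V_T$ is the source's variation of the regularizer.

**Theorem 1** (Finite-time bound). *Suppose each $\Phi_t$ has an $L$-Lipschitz gradient on the segment $[\theta_t,\theta_{t+1}]$, and $q_t\le\bar q$ for a constant $\bar q\le1$. For deterministic step sizes $0<\eta_t\le1/L$,*

$$
\frac1{S_T}\sum_{t<T}\eta_t\,\mathbb E\|g_t^{\rm PAIN}\|^2\le\frac{4(\Delta_0+\mathcal V_T)}{S_T}+2\big[1+(\bar q+\rho_{\mathrm P})^2\big]\bar v_T.\tag{5}
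$$

The choice $\bar q=1$ is always allowed and gives the source's theorem. Its corollary also follows: the left side tends to zero if $S_T\to\infty$, $\mathcal V_T=o(S_T)$, and $\bar v_T\to0$.

**Proposition 1** (Sharpness). *Fix $\rho_{\mathrm P},\epsilon_{\rm num}>0$ and $\bar q=1$. Under the hypotheses of Theorem 1, the ratio of the two sides of Eq. (5) can be arbitrarily close to 1.*

This concerns the analytic hypotheses stated above. We do not claim that the extremal examples arise from a correction memory in an MDP.

### 3.2 The Separation from PPO

**Proposition 2** (Shared-parameter separation). *In the instance of Section 2.2, let $\rho_{\mathrm P}\ge1/\sqrt2$, $\delta\in(0,1)$, and $0<\eta_0\le\min\{1,\sqrt{B\delta}\}/(4G)$. For PAIN-PPO, almost surely $\tau<\infty$ and $J(\theta_t)\to1$. For PPO, $J(\theta_t)\to\frac12$ with probability at least $1-\delta$.*

The source's statement is the special case $\rho_{\mathrm P}=1$ and $\eta_0\le\min\{1/(8G),\sqrt{B\delta}/(16G)\}$. Table 1 compares the two proofs.

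Table 1: **What replaces each step of the original separation proof.**

| Source, Appendix C.2 | Here, Appendix B.2 |
|---|---|
| Convergence of the noise martingale | Boundedness suffices |
| Coupling and an exponential-moment bound for $\tau$ | Borel–Cantelli |
| Pathwise lower barrier for $x_t$ | One conditional expectation, with no barrier |
| Case analysis to prove $y_t\to\infty$ | Eq. (9), proved in two sentences |
| Two-part drift lemma, used three times in sequence | One-part lemma, used once per logit |
| Three-sided invariant region and a second divergence argument for PPO | Induction on one inequality, reusing Eq. (9) |

The longer route also gives tail bounds for formation and revisit times. These are not part of the proposition, and we do not reprove them.

## 4 Conclusion

The finite-time bound for PAIN-PPO is a sum of one-step inequalities, each obtained by dropping one square, and its constants are sharp. In the separation example, PPO and PAIN-PPO share the same divergent quantity. Under PPO one logit supplies all of its growth, while the correction forces both logits to grow.

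## AI USE STATEMENT

This paper was written by an AI model. Its proofs have not been machine-checked.

## A Related Work

**PAIN-PPO.** The algorithm, the instance, and the two guarantees are due to the source, and our comparisons refer to its Appendix C. We also take from it the frozen objective, the Lipschitz property of the correction, the logarithmic bound on $x_t$ before formation, and the use of $4x+z$ to compare the two drifts under PPO.

The preprint version (Ye et al., 2026) omits the veto. This is the case $\bar q=0$, in which Eq. (5) has the smaller noise coefficient $2(1+\rho_{\mathrm P}^2)$. That version adds a tail-risk theorem, which we do not treat. Its Proposition 3 compares the cap with the opposing gradient in conditional expectation, and our Eq. (10) is a comparison of the same kind.

**Inexact gradient methods.** Descent inequalities with an error term are classical (Bertsekas & Tsitsiklis, 2000). The form closest to ours is Lemma 2 of Ajalloeian & Stich (2020). Writing a convergence proof as a combination of hypotheses and squares is standard in performance estimation and sum-of-squares analysis (de Klerk et al., 2017; Tan et al., 2019). Our Eq. (6) is the parallelogram law combined with polarization.

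**Diverging logits.** Convergence proofs for softmax policies proceed by showing that parameters diverge (Agarwal et al., 2019). Lin et al. (2025) obtain such divergence from a divergent sum of action probabilities, which is close in spirit to Eq. (9). Lemma 1 is a variant of the familiar fact that a one-dimensional stochastic approximation eventually leaves a region of positive drift (see Pemantle, 2007), as is the source's Lemma 4. We apply that argument to the accumulated drift rather than to the iterate, which is why bounded noise suffices.

## B Proofs

### B.1 The Finite-Time Bound and Its Sharpness

*Proof of Theorem 1.* Fix a sample path and an update $t$. Set

$$
d=g_{\mathrm A,t}+\beta_th_t,\qquad r=\nabla\Phi_t(\theta_t)=g_t+\beta_th_t,\qquad p=g_t^{\rm PAIN},\qquad e_t=g_{\mathrm A,t}-g_t .
$$

Expanding both sides verifies the identity

$$
\|p\|^2+\|p-2r\|^2=4\big(\langle r,d\rangle-\tfrac12\|d\|^2\big)+2\|d-r\|^2+2\|p-r\|^2.\tag{6}
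$$

We bound the three terms on the right.

- Integrating $\nabla\Phi_t$ along the step gives $\Phi_t(\theta_t)-\Phi_t(\theta_{t+1})\ge\eta_t\big(\langle r,d\rangle-\frac12\|d\|^2\big)$, since $L\eta_t\le1$.
- By definition, $d-r=e_t$.
- We have $p-r=(b_t(g_t)-b_t(g_{\mathrm A,t}))h_t$, which vanishes if $h_t=0$. Otherwise the two summands of Eq. (1) have Lipschitz constants at most $\rho_{\mathrm P}/\|h_t\|$ and $\bar q/\|h_t\|$. Hence $\|p-r\|\le(\bar q+\rho_{\mathrm P})\|e_t\|$.

Dropping the square $\|p-2r\|^2$ leaves

$$
\eta_t\|g_t^{\rm PAIN}\|^2\le4\big(\Phi_t(\theta_t)-\Phi_t(\theta_{t+1})\big)+2\big[1+(\bar q+\rho_{\mathrm P})^2\big]\eta_t\|e_t\|^2 .
$$

Sum over $t<T$. The differences of $\Phi_t$ add up to

$$
\Phi_0(\theta_0)-\Phi_{T-1}(\theta_T)+\sum_{t=1}^{T-1}\big(\Phi_t(\theta_t)-\Phi_{t-1}(\theta_t)\big),
$$

whose expectation is at most $\Delta_0+\mathcal V_T$ because $\Phi_{T-1}\ge f^\star$. Taking expectations and dividing by $S_T$ gives Eq. (5). □

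*Proof of Proposition 1.* Work on $\mathbb R$ with $\eta_t=1$ and $\alpha_{\mathrm P}=2$. Choose $\lambda$ with $\max\{1,\rho_{\mathrm P}\}<\lambda<1+\rho_{\mathrm P}$, and put $\theta_t=(-\lambda)^{-t}\theta_0$ with $\theta_0>0$. Using disjoint narrow bumps at $\theta_0,\dots,\theta_{T-1}$, take a smooth, compactly supported $f$ such that

$$
0\le f(\theta)\le\theta^2/2,\qquad f'(\theta_t)=-2\theta_t/(\lambda-1)\quad(t<T).
$$

Let $f^\star=0$ and $L_{\mathrm P,t}=\theta^2/2-f$, so that $h_t=\theta_t(\lambda+1)/(\lambda-1)$. Set

$$
g_{\mathrm A,t}=-h_t/\lambda,\qquad q_t=(\lambda-\rho_{\mathrm P})(1+\epsilon_{\rm num}/h_t^2).
$$

For $\theta_0$ large enough, $q_t\le1$ for every $t<T$.

Equation (1) now gives $b_t(v)h_t=-\lambda v$ both for $v=g_{\mathrm A,t}$ and for $v=g_t$. Thus $\beta_t=1$, $\Phi_t=\theta^2/2$, $L=1$, and $\mathcal V_T=0$. The update direction is $(1+1/\lambda)\theta_t$, so Eq. (2) does generate the chosen sequence. Also $g_t^{\rm PAIN}=2\theta_t$ and $e_t=\theta_t/\lambda$. With $v_t=e_t^2$, summing a geometric series gives

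$$
4\Delta_0+2(1+\lambda^2)\sum_{t<T}v_t=\sum_{t<T}|g_t^{\rm PAIN}|^2+2\lambda^{-2T}\theta_0^2 .
$$

The sum on the right is at least $4\theta_0^2$. Letting $T\to\infty$ and $\lambda\uparrow1+\rho_{\mathrm P}$ proves the claim. □

### B.2 The Separation

The proof uses one deterministic lemma.

**Lemma 1** (Escape). *Let $\eta_t>0$, $\eta_t\to0$, and $\sum_t\eta_t=\infty$. Let $\xi_n=\sum_{t<n}\eta_tm_t+O(1)$ with $(m_t)$ bounded, and let $\varphi:\mathbb R\to(0,\infty)$ be continuous. Suppose that for each $K>0$ and all sufficiently large $t$, $\xi_t\le K$ implies $m_t\ge\varphi(\xi_t)$. Then $\xi_n\to\infty$.*

*Proof.* Put $A_n=\sum_{t<n}\eta_tm_t$ and fix $K$. Since $\xi_t-A_t$ is bounded, there is a time $t_0$ after which $|A_{t+1}-A_t|\le1$, and after which $A_t\le K+1$ implies $m_t\ge\varphi(\xi_t)>0$.

If $A_t\le K$ for all $t\ge t_0$, then $A_t$ increases and is bounded. So $\xi_t$ is bounded and $m_t$ stays above a positive constant, contradicting $\sum_t\eta_t=\infty$. Hence $A_t>K$ at some $t\ge t_0$. It then stays above $K$, because it moves up from $(K,K+1]$ and falls by at most 1 from any higher point. As $K$ was arbitrary, $A_n$ and $\xi_n$ tend to infinity. □

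*Proof of Proposition 2.*

**Common part.** By Eq. (4), $h_t=-32c_t[-x_t]_+\,(1,0)$ for $t\ge\tau$. Both algorithms therefore have the form

$$
\theta_{t+1}=\theta_t+\eta_t\big(u_t+(\Gamma_t,0)\big),\qquad \Gamma_t=\beta_t\|h_t\|\in[0,(1+\rho_{\mathrm P})G].
$$

Here $\Gamma_t=0$ for PPO, and also for PAIN-PPO when $t<\tau$ or $x_t\ge0$.

Let $\mathbb E_t$ denote expectation given the history before batch $t$. Put $\bar\Gamma_t=\mathbb E_t\Gamma_t$, $\mu_t=2\ell'(4x_t)$, and $\nu_t=\frac12\ell'(z_t)$. Equation (3) and the bounds $\frac14e^{-|v|}\le\ell'(v)\le e^{-|v|}$ give

$$
\mathbb E_tu_t=(\mu_t-\nu_t,\ \nu_t),\qquad \mu_t/\nu_t\le16\,e^{|z_t|-4|x_t|}.\tag{7}
$$

Define two increasing sums and a martingale by

$$
C_n=\sum_{t<n}\eta_t(\mu_t+\bar\Gamma_t),\qquad D_n=\sum_{t<n}\eta_t\nu_t,\qquad M_n=\sum_{t<n}(\theta_{t+1}-\mathbb E_t\theta_{t+1}).
$$

With superscripts denoting coordinates,

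$$
x_n=-2+C_n-D_n+M_n^x,\qquad z_n=2-C_n+2D_n+M_n^y-M_n^x.\tag{8}
$$

Doob's maximal inequality states that $\Pr(\sup_n\|M_n\|>k)\le k^{-2}\sup_n\mathbb E\|M_n\|^2$ for $k>0$. The last supremum is finite, because the increments are orthogonal and of size $O(\eta_t)$. So $M_n$ is almost surely bounded, and we restrict to such paths. On them,

$$
W_n:=3x_n+2z_n=C_n+D_n+O(1)\longrightarrow\infty.\tag{9}
$$

Indeed, otherwise $C_n$ and $D_n$ are bounded, and hence so is $z_n$. Then $\nu_t$ stays above a positive constant and $D_n\to\infty$, a contradiction.

**PPO branch.** Here each batch average has conditional variance at most $G^2/B$, so $\mathbb E\|M_n\|^2\le2\eta_0^2G^2/B\le\delta/8$. Thus $\sup_n\|M_n\|\le\frac12$ with probability at least $1-\delta$.

On this event we show by induction that $C_n\le D_n/2$. This holds at $n=0$. If it holds at $n$, then Eq. (8) gives

$$
x_n\le-\tfrac32-\tfrac12D_n,\qquad z_n\ge1+\tfrac32D_n,
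$$

$$
|z_n|-4|x_n|=z_n+4x_n=-6+3C_n-2D_n+3M_n^x+M_n^y\le-4 .
$$

By Eq. (7), $\mu_n/\nu_n\le16e^{-4}<\frac12$, which completes the induction. Equation (9) now forces $D_n\to\infty$. Hence $x_n\to-\infty$, $z_n\to\infty$, and $J(\theta_n)\to\frac12$.

**PAIN branch: formation.** Generate the action of the first episode in batch $t$ from a fresh uniform variable $V_t\in[0,1]$, choosing action 0 when $V_t$ is at most its probability. Consider the event that this episode has context $s_1$, $E\le0$, and $V_t\le1/(t+2)$. These events are independent, and their probabilities $1/(4t+8)$ have a divergent sum over $t=0,U,2U,\dots$. By the second Borel–Cantelli lemma, almost surely infinitely many of them occur.

If $\tau=\infty$, then $\Gamma_t=0$ throughout, so

$$
4x_t\le-8+4G\eta_0\big(1+\log(t+1)\big)\le\log(t+1).
$$

Action 0 then has probability at least $1/(t+2)$ at $s_1$, so each of these events supplies a supporting episode. Two suffice to form the correction. Hence $\tau<\infty$ almost surely.

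**PAIN branch: $x_t\to\infty$.** Let $X=\rho_{\mathrm P}G/(32\alpha_{\mathrm P}c_*)$. If $t\ge\tau$ and $x_t\le-X$, then $\alpha_{\mathrm P}\|h_t\|\ge\rho_{\mathrm P}G$, so the cap in Eq. (1) binds. Since $\rho_{\mathrm P}\ge1/\sqrt2$, we get $\Gamma_t\ge\rho_{\mathrm P}\|u_t\|\ge\frac12(u_t^y-u_t^x)$. Both conditions are determined before batch $t$, so under them

$$
\bar\Gamma_t\ge\nu_t-\tfrac12\mu_t.\tag{10}
$$

Now fix $K>0$. Along the times with $-X\le x_t\le K$, the quantity $\mu_t$ stays above a positive constant, while $2z_t\ge W_t-3K\to\infty$ gives $\nu_t\to0$. So the right side of Eq. (10) is eventually negative at these times, and the inequality holds there too.

Thus, for all large $t$ with $x_t\le K$, the drift of $x$ satisfies

$$
\mu_t+\bar\Gamma_t-\nu_t\ge\tfrac12\mu_t=\ell'(4x_t).
$$

Lemma 1 gives $x_t\to\infty$.

**PAIN branch: $z_t\to\infty$.** Fix $K>0$ and consider the times with $z_t\le K$. At these times $3x_t\ge W_t-2K$ is eventually positive, so $\bar\Gamma_t=0$. Also $|z_t|\le3K-2z_t$ and $4|x_t|\ge3x_t$, so Eq. (7) gives $\mu_t/\nu_t\le16e^{3K-W_t}\to0$.

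Thus, for all large $t$ with $z_t\le K$, the drift of $z$ satisfies

$$
2\nu_t-\mu_t-\bar\Gamma_t\ge\nu_t=\tfrac12\ell'(z_t).
$$

Lemma 1 gives $z_t\to\infty$. Both logits diverge to $+\infty$, so $J(\theta_t)\to1$ almost surely. □
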